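# A Short Convergence Proof for the Relaxed Hybrid Steepest-Descent Method with Strict Pseudocontractions and Nondegenerate Weights

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Gong and Wen's strong convergence theorem for variational inequalities over the common fixed points of finitely many strict pseudocontractions. One penalty inequality and one expansion of a square reduce the theorem to a linear recursion. No preliminary bound on the iterates, asymptotic regularity, or subsequence lemma is needed. The original proof uses positive lower bounds on the relaxation parameters and weights. The printed statement omits these bounds, and we show that it is false without them. We prove the theorem under a weaker requirement: the step size divided by the smallest relaxed weight tends to zero.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $K\subset H$ and a mapping $F:H\to H$, the variational inequality of Stampacchia [1] asks for a point $q\in K$ with

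$$\langle F(q),p-q\rangle\ge 0,\quad \forall p\in K. \tag{1}$$

Here $K$ will be the set of common fixed points of $T_1,\dots,T_N:H\to H$, where $T_i$ is a $k_i$-strict pseudocontraction. This means that $k_i\in[0,1)$ and

$$\|T_ix-T_iy\|^2\le\|x-y\|^2+k_i\|(I-T_i)x-(I-T_i)y\|^2,\quad\forall x,y\in H. \tag{2}$$

The hybrid steepest-descent methods of Yamada [2] and Xu [3] solve such problems, for nonexpansive $T_i$, without projecting onto $K$. Gong and Wen [4] studied the parallel relaxed scheme

$$\begin{aligned}
y_n&=(1-\beta_n)x_n+\beta_n\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_n(I-\lambda_n\mu F)y_n,\quad n\ge0.
\end{aligned} \tag{3}$$

We always assume that $x_0\in H$, $\mu>0$, $\alpha_n,\lambda_n\in(0,1)$, $\eta_i^{(n)}>0$, and $\sum_i\eta_i^{(n)}=1$, and we write $k=\max_i k_i$. Their main result [4, Theorem 12] makes the following assertion.

**Theorem GW (hypotheses as printed).** *Suppose that $K=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, that $F$ is relaxed $(\gamma,r)$-cocoercive and $L$-Lipschitzian, and that $0<\mu<2(r-\gamma L^2)/L^2$. Assume*

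- (C1) $\lambda_n\to0$;
- (C2) $\sum_n\lambda_n=\infty$;
- (C3) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$;
- (C4) $\beta_n\in(0,1-k)$, *and $\{\beta_n\}$ converges*;
- (C5) $\eta_i^{(n+1)}-\eta_i^{(n)}\to0$ *for each $i$.*

*Then the iterates (3) converge strongly to the unique solution of (1).*

This statement has to be read with the condition

$$\liminf_{n\to\infty}\beta_n>0,\qquad \liminf_{n\to\infty}\eta_i^{(n)}>0\quad(1\le i\le N). \tag{4}$$

The proof in [4] treats the limits of these sequences as positive, in deriving its formula (32) and in the paragraph after it. Example 8 below shows that the assertion is false if either half of (4) is simply left out.

The argument in [4] has several stages. It establishes a contraction estimate, bounds the iterates, obtains asymptotic regularity from Suzuki's lemma, passes to a limiting mapping, and applies demiclosedness and Xu's lemma [3].

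A shorter route is available through the theory of quasi-nonexpansive mappings, for which we refer to Hirstoaga [5], Aoyama and Kohsaka [6], and Cegielski [7]. In its usual form, one bounds the iterates and then selects indices at which the residual is small, using Maingé's lemma [8] or a relative such as that of Saejung and Yotkaew [9]. A recent lemma of this kind is [10, Lemma 3.1]. Another known variant keeps the residual inside the remainder term of Xu's lemma. It also needs a bound on the iterates and a subsequence of them.

Our purpose is to remove these stages by treating (3) as a penalty method. We prove Theorem GW under (4), without (C5), the convergence of $\{\beta_n\}$, or the upper bound on $\mu$ (we retain its consequence $r>\gamma L^2$). In fact, (C1) and (4) enter only through the weaker condition

$$\frac{\lambda_n}{\theta_n}\to0,\qquad\text{where }\theta_n=\beta_n\min_{1\le i\le N}\eta_i^{(n)}. \tag{5}$$

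Two earlier ideas lie behind the proof. The first is to let the residual absorb the term $\langle F(q),q-x_n\rangle$. This is done for the penalty schemes of Attouch, Czarnecki, and Peypouquet [11] and of Boţ and Csetnek [12], under summability hypotheses that are unavailable here. Our one-step estimate is of the type found in [12, Lemmas 13 and 14]. The second is that approximate fixed points in a bounded set approximately satisfy the variational inequality, uniformly over that set. This formulation appears in the work of Kohlenbach [13] and of Ferreira, Leuştean, and Pinto [14, Section 2].

Our contribution is to recast the second idea as an inequality valid on all of $H$, in the manner of Ehrling's lemma, so that it can be inserted directly into the first. For conditions on a ratio like that in (5), in the setting of vanishing resolvent parameters, see [15].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Everything in this section is standard.

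**Definition 1.** Let $L,\sigma,\gamma,r>0$. A mapping $F:H\to H$ is

(i) *$L$-Lipschitzian* if $\|F(x)-F(y)\|\le L\|x-y\|$;

(ii) *$\sigma$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2$;

(iii) *relaxed $(\gamma,r)$-cocoercive* if $\langle F(x)-F(y),x-y\rangle\ge-\gamma\|F(x)-F(y)\|^2+r\|x-y\|^2$.

Each inequality is required for all $x,y\in H$.

**Remark 2.** If (i) and (iii) hold and $r>\gamma L^2$, then (ii) holds with $\sigma=r-\gamma L^2$ (compare Saeidi [16]). The condition on $\mu$ in Theorem GW forces $r>\gamma L^2$, so the operator in that theorem is strongly monotone.

Put $A_i=I-T_i$. Substituting $T_i=I-A_i$ in (2) and expanding gives

$$(1-k)\|A_ix-A_iy\|^2\le2\langle A_ix-A_iy,x-y\rangle,\quad\forall x,y\in H. \tag{6}$$

**Lemma 3.** *If $K=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$ and $F$ is $\sigma$-strongly monotone and $L$-Lipschitzian, then (1) has exactly one solution.*

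*Proof.* A point $p$ lies in $K$ if and only if $(1-k)\|A_ix\|^2\le2\langle A_ix,x-p\rangle$ for all $x$ and $i$. Indeed, (6) gives one direction and the choice $x=p$ gives the other. Hence $K$ is closed and convex. With $P_K$ the metric projection, the solutions of (1) are the fixed points of $P_K(I-\sigma L^{-2}F)$. This mapping is a contraction with constant $(1-\sigma^2/L^2)^{1/2}$. □

## 3. Main Results

In this section each $T_i$ is a $k_i$-strict pseudocontraction and $K=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. For a solution $q$ of (1), define the penalty

$$R(x)=\sum_{i=1}^N\langle A_ix,x-q\rangle.$$

By (6), the $i$th summand is at least $\frac{1-k}{2}\|A_ix\|^2\ge0$.

**Lemma 4.** *For every $\varepsilon>0$ there is $M>0$ such that*

$$\langle F(q),q-x\rangle\le\varepsilon\left(1+\|x-q\|^2\right)+MR(x),\quad\forall x\in H. \tag{7}$$

*Proof.* Otherwise, for each integer $m\ge1$ there is $z_m$ with

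$$\langle F(q),q-z_m\rangle>\varepsilon\left(1+\|z_m-q\|^2\right)+mR(z_m). \tag{8}$$

The Cauchy–Schwarz inequality gives $\|z_m-q\|\le\|F(q)\|/\varepsilon$, and then $mR(z_m)\le\|F(q)\|^2/\varepsilon$. Thus $A_iz_m\to0$ for every $i$, and $z_m\rightharpoonup z$ along a subsequence.

Take $x=z_m$ and $y=z$ in (6). Along the subsequence, the left side tends to $(1-k)\|A_iz\|^2$ and the right side tends to $0$. Hence $z\in K$. But (8) gives $\langle F(q),q-z\rangle\ge\varepsilon$, contrary to (1). □

**Theorem 5.** *Let $F$ be $\sigma$-strongly monotone and $L$-Lipschitzian, let $\mu>0$, and let $\beta_n\in(0,1-k]$. If (C2), (C3), and (5) hold, then the iterates (3) converge strongly to the unique solution $q$ of (1).*

*Proof.* Translate the origin so that $q=0$. By (C3), choose $c\in(0,1)$ with $1-\alpha_n\ge2c$ for all $n$. Put

$$a_n=\|x_n\|^2,\qquad s_n=\lambda_n\mu,\qquad d_n=x_n-y_n=\beta_n\sum_i\eta_i^{(n)}A_ix_n,\qquad p_n=\langle d_n,x_n\rangle.$$

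Then $p_n\ge\theta_nR(x_n)$. Convexity of $\|\cdot\|^2$, the bound $\beta_n\le1-k$, and (6) give

$$\|d_n\|^2\le\beta_n^2\sum_i\eta_i^{(n)}\|A_ix_n\|^2\le2p_n. \tag{9}$$

In particular, $\|y_n\|^2=a_n-2p_n+\|d_n\|^2\le a_n$. Hence $b_n:=L\|x_n\|+\|F(y_n)\|$ is at most $2L\|x_n\|+\|F(0)\|$, and so

$$b_n^2/c\le C(1+a_n),\qquad\text{where } C=(4L^2+\|F(0)\|^2)/c.$$

Now expand the squared norm of $x_{n+1}=x_n-\alpha_n(d_n+s_nF(y_n))$:

$$\begin{aligned}
\frac{a_{n+1}-a_n}{2\alpha_n}
&=-p_n-s_n\langle F(y_n),x_n\rangle+\frac{\alpha_n}{2}\|d_n+s_nF(y_n)\|^2\\
&\le-(1-\alpha_n)p_n-s_n\langle F(x_n),x_n\rangle+s_nb_n\|d_n\|+\tfrac12s_n^2b_n^2\\
&\le-cp_n-s_n\langle F(x_n),x_n\rangle+s_n^2b_n^2/c.
\end{aligned} \tag{10}$$

The second line uses (9) and $\|F(x_n)-F(y_n)\|\le L\|d_n\|$. The third uses (9) and $s_nb_n\|d_n\|\le\frac c2\|d_n\|^2+\frac1{2c}s_n^2b_n^2$. Dividing by $s_n$ and using strong monotonicity, we obtain

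$$\frac{a_{n+1}-a_n}{2\alpha_ns_n}\le-\sigma a_n+\left[\langle F(0),-x_n\rangle-\frac{c\theta_n}{s_n}R(x_n)\right]+Cs_n(1+a_n). \tag{11}$$

Fix $\delta\in(0,1)$, and take $M$ from Lemma 4 with $\varepsilon=\sigma\delta/4$. By (5) and $\theta_n\le1$, there is $n_0$ such that $c\theta_n/s_n\ge M$, $Cs_n\le\varepsilon$, and $\sigma s_n\le1$ for $n\ge n_0$. For these $n$, the right side of (11) is at most

$$-\sigma a_n+2\varepsilon(1+a_n)\le-\frac\sigma2(a_n-\delta).$$

Therefore

$$a_{n+1}-\delta\le(1-\sigma\alpha_ns_n)(a_n-\delta),\quad n\ge n_0. \tag{12}$$

The factors $1-\sigma\alpha_ns_n$ lie in $[0,1]$, and their product tends to $0$ by (C2) and (C3). Hence $\limsup_n a_n\le\delta$. Since $\delta$ was arbitrary, $x_n\to q$. □

**Theorem 6.** *Let $F$ be relaxed $(\gamma,r)$-cocoercive and $L$-Lipschitzian with $r>\gamma L^2$, let $\mu>0$, and let $\beta_n\in(0,1-k]$. If (C1)–(C3) and (4) hold, then the iterates (3) converge strongly to the unique solution of (1). In particular, Theorem GW holds under (4).*

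*Proof.* By Remark 2, $F$ is strongly monotone. Conditions (C1) and (4) imply (5), so Theorem 5 applies. □

**Remark 7.** The other two theorems of [4] follow in the same way, again under (4) or merely (5). For [4, Theorem 13], take $k=0$ and $\beta_n=1$ in Theorem 5. For [4, Theorem 14], take $N=1$.

It remains to show that a condition such as (4) or (5) cannot be avoided.

**Example 8.** Let $H=\mathbb R$, $N=2$, $T_1=0$, and $T_2=I$, so that $k=0$, $K=\{0\}$, and $q=0$. Let $F(x)=x-1$ and $\mu=1$. These meet the requirements of Theorem GW with $L=\gamma=1$ and $r=2$. With $w_n=\beta_n\eta_1^{(n)}\in(0,1)$, scheme (3) becomes

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\left[(1-\lambda_n)(1-w_n)x_n+\lambda_n\right]. \tag{13}$$

Suppose that $w_n\le B\lambda_n$ for some $B>0$ and all $n$, and put $\rho=1/(1+B)$. If $x_n\ge\rho$, then the bracket in (13) is at least $(1-\lambda_n-w_n)\rho+\lambda_n\ge\rho$. Starting from $x_0=1$, we therefore have $x_n\ge\rho$ for all $n$, and $x_n\not\to q$.

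In particular, take $\alpha_n=1/2$, $\lambda_n=1/(n+2)$, and either

$$\left(\beta_n,\eta_1^{(n)}\right)=\left(\lambda_n,\tfrac12\right)\qquad\text{or}\qquad\left(\beta_n,\eta_1^{(n)}\right)=\left(\tfrac12,\lambda_n\right).$$

Each choice satisfies (C1)–(C5) and violates exactly one half of (4), and in each case the iterates fail to converge to $q$. Since $\lambda_n/\theta_n=2$ for both choices, condition (5) cannot be weakened to boundedness of $\lambda_n/\theta_n$.
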